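# Approximating the Conditional Volume Test for Contingency Tables with Few Rows or a Large Chi-Squared Statistic

Claude

*Autonomous unpublished manuscript*

**Abstract**

The significance level of the Diaconis–Efron conditional volume test is the fraction of $m\times n$ contingency tables with given margins whose chi-squared statistic is at most $t$. It can be exponentially small, so uniform sampling does not estimate it with small relative error. We give a fully polynomial randomized approximation scheme (*fpras*) for it, with the margins in binary, in three cases:

- (a) $m$ is constant, and the margins and $t$ are arbitrary;
- (b) the table sum is at least $mn$, the margins are otherwise arbitrary, and $t$ exceeds the least possible value of the statistic by $\Omega(mn)$;
- (c) the table sum is less than $mn$, $t$ is as in (b), and every row or column sum is at least a constant fraction of the corresponding average.

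The algorithm combines exponential tilting with the recent fpras for cell-bounded tables. Its analysis rests on a Poincaré-type inequality for integer flows whose constant does not depend on the capacities. We do not obtain an fpras for all inputs, and we show that one would yield an fpras for counting exact matchings in bipartite graphs.

## 1 Introduction

Let $r=(r_1,\dots,r_m)$ and $c=(c_1,\dots,c_n)$ be vectors of positive integers with the same total $N$. Let $\Sigma_{r,c}$ be the set of *contingency tables* with these margins, that is, non-negative integer matrices with row sums $r$ and column sums $c$. Put $E_{ij}=r_ic_j/N$ and

$$\chi^2(X)=\sum_{i,j}\frac{(X_{ij}-E_{ij})^2}{E_{ij}},\qquad V(t)=\bigl|\{X\in\Sigma_{r,c}:\chi^2(X)\le t\}\bigr| .$$

If an observed table has statistic $t$, the *conditional volume test* of Diaconis and Efron [6] reports the level $V(t)/|\Sigma_{r,c}|$. The test is intended for tables whose statistic is far above the $(m-1)(n-1)$ degrees of freedom, where the classical test says only that independence is rejected.

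This test is the principal motivation that Cryan, Dyer, Goldberg, Jerrum and Martin [5] give for sampling tables uniformly. However, estimating a level $p$ with bounded relative error takes about $1/p$ uniform samples, and $p$ can be very small. For equal margins and fixed $m,n$ and $t>0$, it has order $N^{-(m-1)(n-1)/2}$. So a uniform sampler does not give a polynomial-time approximation of the test, even when the number of rows is constant.

In this paper we approximate the level itself. Let $t_0$ be the minimum of $\chi^2$ on $\Sigma_{r,c}$, and fix any $\eta>0$. We give an fpras, with running time polynomial in $m$, $n$, $\log N$, the length of $t$ and $\epsilon^{-1}$, in each of the following cases.

- (a) The number of rows is constant.
- (b) $N\ge mn$ and $t\ge t_0+\eta mn$.
- (c) $N<mn$, $t\ge t_0+\eta mn$, all $r_i\ge\eta N/m$ and all $c_j\ge \eta N/n$.

We always have $t_0\le mn$. Thus, once there is an average of one observation per cell, (b) covers every $t\ge(1+\eta)mn$, in all dimensions and however uneven the margins. If all $E_{ij}\ge5$, it covers every $t\ge(1/20+\eta)mn$. For $N\ge mn$ and *any* $t$, we can also compute in randomized polynomial time a number between $(1-\epsilon)V(t)$ and $(1+\epsilon)V(t+60)$.

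These results come from a structural theorem. Let $U(t)$ be the Chernoff bound for $V(t)$, which is a log-concave function of $t$. We prove that, for $N\ge mn$ and $t\ge t_0$,

$$V(t)\le U(t)\le O\bigl((mn)^{22}\bigr)\,V(t+24).$$

For the volume of a polytope intersected with a growing ellipsoid, log-concavity follows from the Brunn–Minkowski theorem. Our inequality holds for the lattice points, with losses independent of $N$, even if many margins equal 1.

We do not settle the general problem. Thresholds near $t_0$ and sparse tables with very uneven margins remain open when both dimensions grow. We show that the first of these cases contains the problem of counting the perfect matchings of a bipartite graph whose cost is within a budget.

We now turn to earlier work. Polynomial-time samplers were found for large margins by Dyer, Kannan and Mount [8], and for a constant number of rows in [5] and by Dyer [7]. Two recent preprints of OpenAI give an exact sampler for all margins [15] and an fpras for tables with cell bounds [16]. We use the latter as a subroutine. Chen and Liu [4] treat tables with explicitly listed log-concave cell weights. Such weights give access to the upper bound $U$, but not to the matching lower bound on $V$.

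For constant $m$ and unary $N$, the natural approach is dynamic programming over partial row sums, as in the network algorithm [12], with the rounding used for counting knapsack solutions [18]. Its cost is polynomial in $N$, rather than $\log N$. We know of no earlier fpras for the test in any of the cases (a)–(c).

Several of our ideas are borrowed. Importance sampling by exponential tilting is classical [17]. Passing through states with a bounded number of defects and then repairing them is the method of Jerrum and Sinclair [10]. Repairs under global constraints appear in [1, 5, 13]. The sign property in Lemma 5 is an instance of the Lorentzian property of Brändén and Huh [2], which was applied to tables in [3]. The plan of routing a demand down a tree of partial assignments, controlled by such a quadratic form, is to our understanding that of the recent work on tables and common bases [4, 15, 16]. We need a version with no loss in the capacities, and we prove it from scratch.

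Section 4 establishes the inequality for flows (Theorem 4). Section 5 uses it to compare $V$ with $U$ (Theorem 7). Section 6 gives the algorithms (Theorems 11 and 12), and Section 7 gives the reduction from matchings (Theorem 13).

## 2 Definitions

We assume $m,n\ge2$, and write $d=mn$ and

$$H=\min\{2d,\ N\lceil\log_2 d\rceil\}.$$

All implied constants are absolute. Let $f_{ij}(k)=(k-E_{ij})^2/E_{ij}$. We use the formula $\chi^2(X)=\sum f_{ij}(X_{ij})$ for every matrix $X$, whatever its margins. We fix a table $X^*$ with $\chi^2(X^*)=t_0$.

For $\beta\ge0$ define

$$Z(\beta)=\sum_{X\in\Sigma_{r,c}}\exp(-\beta\chi^2(X)),\qquad U(t)=\inf_{\beta\ge0}\exp(\beta t)Z(\beta).$$

Then $V\le U$, the function $U$ is non-decreasing, and $\log U$ is concave. We write $\Pr_\beta$ and $\mathbb E_\beta$ for the distribution on $\Sigma_{r,c}$ with probabilities $\exp(-\beta\chi^2(X))/Z(\beta)$.

A *line* is a row or a column. For a line $v$, let $\operatorname{def}_v(X)$ be its prescribed sum minus its sum in $X$. A *near-table* is a non-negative integer matrix with $\sum_v|\operatorname{def}_v(X)|\le2$. A near-table that is not a table has exactly two defective lines, each with a *deficit* or a *surplus* of one unit. Given a real number $\alpha_v$ for each line, put

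$$S_\alpha(X)=\chi^2(X)+\sum_v\alpha_v\operatorname{def}_v(X).$$

This is a sum of convex quadratics of the individual entries, and it agrees with $\chi^2$ on $\Sigma_{r,c}$.

For a loopless digraph, $\delta_v$ denotes the unit vector at node $v$, and $\mathbf 1_e$ the unit vector at arc $e$. The *boundary* of an integer vector $x$ on the arcs is $\partial x=\sum_{e=(p,q)}x_e(\delta_p-\delta_q)$.

## 3 Background

Our algorithms use the following result.

**Theorem 1 (OpenAI [16])** *There is an fpras for the number of non-negative integer matrices with given row sums, column sums and upper bounds on the individual entries. Both dimensions are part of the input, all numbers are in binary, and zero bounds are allowed.*

**Corollary 2** *Given a loopless digraph, a vector $b$, and integer lower and upper bounds on the arcs, there is an fpras for the number of integer vectors $x$ within the bounds with $\partial x=b$. If one exists, one can be sampled within variation distance $\epsilon$ of uniform in time polynomial in the input length and $\epsilon^{-1}$.*

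**Proof:** Translate so that the bounds are $0\le x_e\le u_e$. Make a column for each node and a row with sum $u_e$ for each arc $e=(p,q)$. The only permitted cells of this row lie in columns $p$ and $q$, and they hold $x_e$ and $u_e-x_e$. The equation $\partial x=b$ prescribes the column sums, so Theorem 1 applies. To sample, repeatedly bisect the range of an arc, choosing each half in proportion to its estimated count [11]. $\square$

A separable convex function can be minimized over integer flows in polynomial time [9], so we can compute $X^*$ and $t_0$. The residual graph of $X^*$, with marginal costs on its arcs, has no negative cycle. Shortest-path distances in it therefore give numbers $\alpha^*_v$ for which the *reduced costs*

$$\phi_{ij}(k)=f_{ij}(k)-f_{ij}(X^*_{ij})-(\alpha^*_i+\alpha^*_j)(k-X^*_{ij})$$

are non-negative for all integers $k\ge0$. For every matrix $X$,

$$S_{\alpha^*}(X)=t_0+\sum_{i,j}\phi_{ij}(X_{ij}).\tag{1}$$

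By total unimodularity, a non-negative real matrix with margins $r,c$ is a convex combination of tables obtained by rounding each entry up or down. Applied to $E$, this gives a random table whose $(i,j)$ entry has mean $E_{ij}$ and variance at most $\min\{E_{ij},1/4\}$. Hence

$$t_0\le\sum_{i,j}\min\{1,\ 1/(4E_{ij})\}\le d.\tag{2}$$

We also need a simple fact about quadratics.

**Lemma 3** *Suppose that a convex quadratic $q$ takes values in $[0,\tau]$ at $0,1,\dots,\ell$, where $\ell\ge1$. Then at these points $q(j)=q(0)+\mu j+\lambda j^2$, with $|\mu|=O(\tau/\ell)$ and $0\le\lambda=O(\tau/\ell^2)$. In particular, consecutive values differ by $O(\tau/\ell)$.*

**Proof:** If $\ell=1$, take $\lambda=0$. Otherwise interpolate at $0,\lfloor\ell/2\rfloor,\ell$, which are at least $\ell/3$ apart. $\square$

## 4 An inequality for integer flows

Fix a loopless digraph with arc set $\mathcal A$, where $|\mathcal A|\le d$. Each arc $e$ has a finite integer interval $I_e$, of length $\ell_e=\max I_e-\min I_e$, and a positive log-concave function $w_e$ on $I_e$. For $x$ in the box $\mathcal B=\prod_e I_e$, put $w(x)=\prod_e w_e(x_e)$. Given an integer vector $b$, let

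$$\Omega=\{x\in\mathcal B:\partial x=b\},\qquad \Omega_1=\{x\in\mathcal B:\|\partial x-b\|_1\le2\}.$$

For $g:\mathcal B\to\mathbb R$, define

$$\mathcal E(g)=\sum_e\ell_e^2\sum_{x:\ x,\,x+\mathbf 1_e\in\Omega_1}\min\{w(x),w(x+\mathbf 1_e)\}\,\bigl(g(x+\mathbf 1_e)-g(x)\bigr)^2 .$$

This section proves the following.

**Theorem 4** *For every $g$,*
$$\min_{\gamma\in\mathbb R}\sum_{x\in\Omega}w(x)\,|g(x)-\gamma|\le33\,d^{3/2}\sqrt{w(\Omega_1)\,\mathcal E(g)} .$$

We make two modifications first. Arcs with $\ell_e=0$ can be absorbed into $b$, so assume that every $\ell_e\ge1$. Multiply $w_e(k)$ by $\exp(-(k-\min I_e)^2/(d\ell_e^2))$. This multiplies each $w(x)$ by a factor in $[\exp(-1),1]$, so it suffices to prove the theorem for the new weights with the constant 12. At interior points of $I_e$, the new weights satisfy

$$\sqrt{w_e(k-1)w_e(k+1)}\le(1-\kappa_e)\,w_e(k),\qquad \kappa_e=\frac1{2d\ell_e^2}.\tag{3}$$

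Next we soften the boundary condition, so that no partition function vanishes. Fix $0<\xi<1$. For $F\subseteq\mathcal A$, an integer vector $a$ on the nodes, and a function $g$ on $\mathcal B_F=\prod_{e\in F}I_e$, put

$$Z_F(a;g)=\sum_{x\in\mathcal B_F}w(x)\,\xi^{\|\partial x-a\|_1}g(x),\qquad Z_F(a)=Z_F(a;1)>0.$$

Here $w$ and $\partial$ involve only the arcs of $F$. We let $\xi\to0$ at the end.

When an arc $e=(p,q)\in F$ has been singled out, we write $Z'=Z_{F-e}$, $w_k=w_e(k)$ and $a_k=a-k(\delta_p-\delta_q)$. We let $g_k$ be $g$ with $x_e$ fixed to $k$. Then

$$Z_F(a;g)=\sum_{k\in I_e}w_kZ'(a_k;g_k),\qquad a_k+\delta_p=a_{k-1}+\delta_q.\tag{4}$$

### 4.1 Routing a balanced demand

Call a real vector $h$ on the nodes *balanced* for $(F,a)$ if $\sum_vh_vZ_F(a+\delta_v)=0$. For each node $s$, let

$$Q^s_F(a,h)=-\sum_{u,v}h_uh_vZ_F(a+\delta_u+\delta_v-\delta_s),$$

and let $Q_F=\sum_sQ_F^s$. For $e=(p,q)\in F$, let

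$$D_{F,e}(a;g)=\sum_{x:\ x,\,x+\mathbf 1_e\in\mathcal B_F}\min\{w(x),w(x+\mathbf 1_e)\}\,\xi^{\|\partial x-a-\delta_q\|_1}\bigl(g(x+\mathbf 1_e)-g(x)\bigr)^2,$$

and let $D_F=\sum_{e\in F}D_{F,e}/\kappa_e$.

**Lemma 5** *If $h$ is balanced for $(F,a)$, then $Q^s_F(a,h)\ge0$ for every $s$, and for every $g$,*
$$\Bigl(\sum_vh_vZ_F(a+\delta_v;g)\Bigr)^2\le Q_F(a,h)\,D_F(a;g).$$

**Proof:** We use induction on $|F|$. If $F=\emptyset$, then $g$ is a constant and the left-hand side is zero. To check the sign of $Q^s_\emptyset$, put $a'=a-\delta_s$ and $\lambda_v=Z_\emptyset(a'+\delta_v)/Z_\emptyset(a')$. Since $Z_\emptyset(a)=\prod_v\xi^{|a_v|}$ is a product of log-concave functions, there are $\theta_v\in[0,1)$ with

$$Z_\emptyset(a'+\delta_u+\delta_v)=Z_\emptyset(a')\,\lambda_u\lambda_v\,(1-\theta_u[u=v]).$$

With $y_v=h_v\lambda_v$, balance says that $\sum_vy_v=\theta_sy_s$. Therefore

$$Q^s_\emptyset(a,h)/Z_\emptyset(a')=\sum_v\theta_vy_v^2-\theta_s^2y_s^2\ge0 .$$

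For the induction step, single out $e=(p,q)\in F$. Define

$$\zeta_k=Z'(a_k+\delta_p),\qquad j_k=\frac1{\zeta_k}\sum_{l\in I_e,\ l\ge k}w_l\sum_vh_vZ'(a_l+\delta_v).$$

Since $h$ is balanced, $j_k=0$ unless both $k-1$ and $k$ lie in $I_e$. Terms with a vanishing $j$-factor are omitted below. For $k\in I_e$, put

$$h^k=h-\frac{j_k}{w_k}\delta_p+\frac{j_{k+1}}{w_k}\delta_q .$$

By (4), $Z'(a_k+\delta_q)=\zeta_{k+1}$, so $h^k$ is balanced for $(F-e,a_k)$.

Fix $s$ and expand $\sum_kw_kQ^s_{F-e}(a_k,h^k)$. The terms quadratic in $h$ add up to $Q_F^s(a,h)$. The terms linear in $h$ are

$$2\sum_k\sum_vh_v\bigl[j_kZ'(a_k+\delta_p+\delta_v-\delta_s)-j_{k+1}Z'(a_k+\delta_q+\delta_v-\delta_s)\bigr],$$

which telescopes to zero by (4). Write $Y_k=Z'(a_k+\delta_p+\delta_q-\delta_s)$. Collecting the coefficient of each $Y_k$ in the remaining terms gives

$$\begin{aligned}Q^s_F(a,h)-\sum_kw_kQ^s_{F-e}(a_k,h^k)&=\sum_kY_k\Bigl(\frac{j_{k+1}^2}{w_{k+1}}-\frac{2j_kj_{k+1}}{w_k}+\frac{j_k^2}{w_{k-1}}\Bigr)\\&\ge\kappa_e\sum_kj_k^2\Bigl(\frac{Y_{k-1}}{w_k}+\frac{Y_k}{w_{k-1}}\Bigr).\end{aligned}$$

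The inequality uses (3) and the arithmetic–geometric mean inequality. It follows by induction that $Q_F^s(a,h)\ge0$.

When $s=p$ we have $Y_{k-1}=\zeta_k$, and when $s=q$ we have $Y_k=\zeta_k$. Summing over $s$, with $\underline w_k=\min\{w_{k-1},w_k\}$, we obtain

$$Q_F(a,h)\ge\sum_kw_kQ_{F-e}(a_k,h^k)+\sum_k\frac{\kappa_ej_k^2\zeta_k}{\underline w_k}.\tag{5}$$

The definitions also give

$$D_F(a;g)=\sum_kw_kD_{F-e}(a_k;g_k)+\sum_k\frac{\underline w_k}{\kappa_e}Z'\bigl(a_k+\delta_p;(g_k-g_{k-1})^2\bigr)\tag{6}$$

and

$$\sum_vh_vZ_F(a+\delta_v;g)=\sum_kw_k\sum_vh^k_vZ'(a_k+\delta_v;g_k)+\sum_kj_kZ'(a_k+\delta_p;g_k-g_{k-1}).$$

In the last identity, bound the terms of the first sum by induction. Bound those of the second using $Z'(a_k+\delta_p;f)^2\le\zeta_kZ'(a_k+\delta_p;f^2)$. Each term is then at most the geometric mean of the corresponding terms of (5) and (6). The Cauchy–Schwarz inequality completes the proof. $\square$

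### 4.2 Exposing one arc

We next bound the change in the conditional mean of $g$ when one arc is revealed. The estimate (9) below is what avoids a loss in $\ell_e$.

**Lemma 6** *Single out $e=(p,q)\in F$. Let $z_k=Z'(a_k)$. For $k\in I_e$, let $\pi_k=w_kz_k$ and $M_k=Z'(a_k;g_k)/z_k$, and let $M=Z_F(a;g)/Z_F(a)$. Then*
$$\sum_k\pi_k|M_k-M|\le6\sqrt{Z^*D^*},$$
*where $Z^*=\sum_sZ_F(a+\delta_q-\delta_s)$ and $D^*=D_F(a-\delta_p;g)+D_F(a-\delta_q;g)$.*

**Proof:** The vector $h=\delta_q/z_k-\delta_p/z_{k-1}$ is balanced for $(F-e,\ a_k-\delta_q)$. Its form $Q^p_{F-e}$ equals $1/z_{k-1}-z_{k+1}/z_k^2$. Lemma 5 therefore shows that $(z_k)$ is log-concave, and hence so is $(\pi_k)$. Its total form $Q_{F-e}$ equals

$$Q_k=\frac{2y_k}{z_kz_{k-1}}-\frac{y_{k+1}}{z_k^2}-\frac{y_{k-1}}{z_{k-1}^2},\qquad\text{where } y_k=\sum_sZ'(a_{k-1}+\delta_q-\delta_s).$$

Put $L_k=\sum_{l<k}\pi_l$, $R_k=\sum_{l\ge k}\pi_l$, $\Pi=Z_F(a)$ and $\psi_k=L_kR_k/\Pi$. Thus $\psi_k=0$ unless $k-1,k\in I_e$. By the triangle inequality,

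$$\sum_k\pi_k|M_k-M|\le\frac1\Pi\sum_{k,l}\pi_k\pi_l|M_k-M_l|\le2\sum_k\psi_k|M_k-M_{k-1}|.\tag{7}$$

We claim that, whenever $\psi_k>0$,

$$\psi_k\le\ell_e\min\{\pi_{k-1},\pi_k\},\qquad\psi_k^2-\psi_{k-1}\psi_{k+1}\le\pi_{k-1}\pi_k.\tag{8}$$

Write $u=\pi_{k-1}$, $v=\pi_k$, $L=L_k$ and $R=R_k$. By symmetry, assume $u\ge v$. Log-concavity gives $\pi_{k+i}\le v(v/u)^i$, so $R\le\ell_ev$ and $(u-v)R\le uv$. The first inequality in (8) follows because $\psi_k\le R$.

For the second, the numbers $A=uv+(u-v)L$ and $B=uv-(u-v)R$ are non-negative. They satisfy $L_{k-1}L_{k+1}=L^2-A$ and $R_{k-1}R_{k+1}=R^2-B$. Hence

$$\Pi^2(\psi_k^2-\psi_{k-1}\psi_{k+1})\le L^2B+R^2A\le\Pi(LB+RA)=\Pi^2uv,$$

which proves (8).

Let $A_k=\psi_k^2/w_k$, with $A_k=0$ when $\psi_k=0$. Log-concavity of $w_e$ gives $\sqrt{A_{k-1}A_{k+1}}\ge\psi_{k-1}\psi_{k+1}/w_k$. Collecting the coefficient of each $y_k$ and then using (8), we get

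$$\begin{aligned}\sum_kA_kQ_k&=\sum_ky_k\Bigl(\frac{2A_k}{z_kz_{k-1}}-\frac{A_{k-1}}{z_{k-1}^2}-\frac{A_{k+1}}{z_k^2}\Bigr)\\&\le\sum_{k:\,\psi_k>0}\frac{2y_k\bigl(A_k-\sqrt{A_{k-1}A_{k+1}}\bigr)}{z_kz_{k-1}}\\&\le2\sum_{k:\,\psi_k>0}w_{k-1}y_k\ \le\ 2Z^*.\end{aligned}\tag{9}$$

For each $k$ with $\psi_k>0$, label $k-1$ and $k$ as $k^+$ and $k^-$ so that $w_{k^+}\ge w_{k^-}$. Apply Lemma 5 to the vector $h$ above and the function $g_{k^+}$. With $D_k=D_{F-e}(a_k-\delta_q;g_{k^+})$, this gives

$$|M_k-M_{k-1}|\le\sqrt{Q_kD_k}+\frac{Z'(a_{k^-};|g_k-g_{k-1}|)}{z_{k^-}}.\tag{10}$$

Since $a_k-\delta_q=a_{k-1}-\delta_p$, identity (6) applied at $a-\delta_q$ and at $a-\delta_p$ shows that

$$\sum_kw_{k^+}D_k\le D^*,\qquad \ell_e^2\sum_kw_{k^-}Z'\bigl(a_{k^-};(g_k-g_{k-1})^2\bigr)\le D^*.$$

Multiply (10) by $\psi_k$ and sum. By (9), $w_k\le w_{k^+}$ and Cauchy–Schwarz, the first terms contribute at most $\sqrt{2Z^*D^*}$. For the second terms, (8) gives $\psi_k/z_{k^-}\le\ell_ew_{k^-}$. Also $\sum_k\pi_{k^-}\le2\Pi\le2Z^*$, so Cauchy–Schwarz gives the same bound for them. The lemma follows from (7), since $4\sqrt2<6$. $\square$

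### 4.3 Finishing up

Order the arcs $e_1,e_2,\dots$ and reveal them in turn under the distribution proportional to $w(x)\xi^{\|\partial x-b\|_1}$. If $\gamma$ is the mean of $g$, then $|g-\gamma|$ is at most the sum of the absolute changes in the conditional mean.

Consider $e_i=(p,q)$. For each assignment $x'$ to the earlier arcs, apply Lemma 6 with $F=\{e_i,e_{i+1},\dots\}$ and $a=b-\partial x'$. Multiply by $w(x')$ and sum over $x'$, using Cauchy–Schwarz, (4) and (6). The contribution of $e_i$ to $Z_{\mathcal A}(b;|g-\gamma|)$ is at most

$$6\Bigl(\sum_sZ_{\mathcal A}(b+\delta_q-\delta_s)\Bigr)^{1/2}\bigl(D_{\mathcal A}(b-\delta_p;g)+D_{\mathcal A}(b-\delta_q;g)\bigr)^{1/2}.$$

As $\xi\to0$, the two bracketed quantities tend to limits of at most $w(\Omega_1)$ and $4d\,\mathcal E(g)$ respectively. For every $\xi$ we have $Z_{\mathcal A}(b;|g-\gamma|)\ge\sum_{x\in\Omega}w(x)|g(x)-\gamma|$. Summing over the arcs gives the constant $12d^{3/2}$ for the modified weights, and Theorem 4 follows.

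## 5 Analysis of the Chernoff bound

We return to tables. We treat three settings together, each with parameters $\rho$ and $\nu$.

| Setting | Margins | $\rho$ | $\nu$ |
|---|---|---|---|
| A | arbitrary | $0$ | $2\min\{m,n\}$ |
| B | $N\ge mn$ | $12$ | $7$ |
| C | $N<mn$ | $4(n/r_{\min}+m/c_{\min})$ | $7$ |

In Setting C both ratios exceed 1, so $\rho>8$.

**Theorem 7** *There is an absolute constant $C$ such that, in each setting and for all $t\ge t_0$,*
$$U(t)\le P\cdot V(t+2\rho),\qquad\text{where }P=Cd^8(2d+1)^{2\nu}.$$

### 5.1 The mean of the statistic

**Lemma 8** *For $\beta>0$, we have $\mathbb E_\beta\chi^2\le t_0+2H/\beta$.*

**Proof:** Given a table $X$, round the entries of $(X+X^*)/2$ to get a table $X'$. Then $X''=X+X^*-X'$ is another such rounding. Convexity in each cell gives $\chi^2(X')+\chi^2(X'')\le\chi^2(X)+t_0$. So we may assume that $\chi^2(X')-t_0\le(\chi^2(X)-t_0)/2$.

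Each entry of $X$ is within 1 of the corresponding entry of $2X'-X^*$. The map $X\mapsto X'$ is therefore at most $3^d$-to-one, and

$$\mathbb E_\beta\exp\bigl(\beta(\chi^2-t_0)/2\bigr)=\frac{\sum_X\exp(-\beta(\chi^2(X)-t_0)/2)}{\sum_X\exp(-\beta(\chi^2(X)-t_0))}\le3^d.$$

This ratio is also at most $|\Sigma_{r,c}|\le d^N$, since its denominator is at least 1. Thus it is at most $\exp(H)$, and Jensen's inequality applies. $\square$

### 5.2 Going from a near-table to a table

We now choose $\alpha$. In Setting A take $\alpha=\alpha^*$, and in Setting C take $\alpha=0$.

For Setting B, put $p_i=n/r_i$ for a row and $p_j=m/c_j$ for a column. Call a line $v$ *light* if $p_v>1$, and *heavy* otherwise. Heavy lines have $\alpha_v=0$. For a light row $i$, let $\alpha_i$ be the $r_i$th smallest member of the multiset

$$\{(2k-1)/E_{ij}:\ 1\le j\le n,\ k\ge1\}.$$

Light columns are treated symmetrically.

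**Lemma 9** *In each setting, every near-table $X$ has a table $X'$ with $\|X'-X\|_1\le\nu$ and $\chi^2(X')\le S_\alpha(X)+\rho$.*

**Proof:** We may assume that $X$ is not a table.

**Setting A.** View $X^*-X$ as a flow in the complete bipartite graph. A sign-conforming decomposition of it contains a simple path between the two defective lines, with at most $2\min\{m,n\}$ edges. Adding this path to $X$ gives a table. Each changed entry moves towards $X^*$, so no reduced cost increases. Now use (1).

**Setting B.** We work with $G(X)=\sum X_{ij}^2/E_{ij}$, so that $\chi^2(X)=G(X)-2\sum X_{ij}+N$. Adding the $k$th unit to cell $(i,j)$ *costs* $(2k-1)/E_{ij}$ in $G$, and deleting that unit *gains* the same amount. We record three facts about rows. They hold for columns by symmetry.

(i) If row $i$ has fewer than $r_i$ units and $J$ is chosen with probability $c_J/N$, then the expected cost of adding a unit at $(i,J)$ is $\sum_j(2X_{ij}+1)/r_i\le2+p_i$. Applying this to a row made of its $r_i-1$ cheapest units shows that $0\le\alpha_i\le2+p_i$.

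(ii) A light row with a deficit omits one of its $r_i$ cheapest units, so some addition to it costs at most $\alpha_i$. A light row with a surplus contains a unit outside its $r_i$ cheapest, so some deletion from it gains at least $\alpha_i$.

(iii) If row $i$ has at least $r_i$ units and its largest entry is in column $j$, then deleting a unit there gains at least $X_{ij}/E_{ij}\ge N/(nc_j)\ge p_j$.

Give each initial deficit at a line $v$ the *charge* $\alpha_v$, and each initial surplus the charge $-\alpha_v$. During the repair some deficits are declared *settled*, and these have charge $p_v$. Let $\Phi$ be $G$ plus the current charges. We describe each step for a row, and we stop as soon as we reach a table.

*Step 1: remove each surplus.* Suppose row $i$ has a surplus. We claim that a deletion in some cell $(i,j)$ gains at least $\alpha_i+p_j-3$. If $i$ is heavy, use (iii). If $i$ is light, use the cell from (ii). The claim is immediate when $j$ is heavy. When $j$ is light, the gain is at least

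$$1/E_{ij}\ge p_ip_j\ge p_i+p_j-1\ge\alpha_i+p_j-3.$$

Make this deletion. If column $j$ had a surplus, we now have a table, and $\Phi$ has risen by at most 5 by (i). Otherwise column $j$ acquires a deficit, which we declare settled, and $\Phi$ has risen by at most 3.

After this step, there is one row deficit and one column deficit.

*Step 2: settle each remaining deficit.* Suppose row $i$ has an unsettled deficit. If it is heavy, declare the deficit settled, which raises $\Phi$ by at most 1.

If it is light, add a unit in a cell $(i,j)$ given by (ii). If column $j$ had the other deficit, we have a table and $\Phi$ has not risen. Otherwise delete a unit from the largest entry $(i',j)$ of column $j$, and declare the deficit of row $i'$ settled. By (iii), $\Phi$ has again not risen.

*Step 3: fill the settled deficits.* Let them be in row $i$ and column $j$. Choose a cell $(I,J)$ with probability proportional to its entry in the table $X+\mathbf 1_{ij}$. Then

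$$X'=X+\mathbf 1_{iJ}+\mathbf 1_{Ij}-\mathbf 1_{IJ}$$

is a table. The increase in $G$ is at most the cost of adding a unit to $X$ at $(i,J)$ plus the cost of adding one at $(I,j)$. This remains true if $I=i$ or $J=j$. The laws of $I$ and $J$ are $r_I/N$ and $c_J/N$. By (i), some choice increases $G$ by at most $4+p_i+p_j$, and hence $\Phi$ by at most 4.

Each initial defect is handled at most once in Steps 1 and 2. So we make at most 7 unit changes, and $\Phi$ rises by at most 10. The initial sum of the entries is at most $N+1$, so converting from $G$ to $\chi^2$ adds at most 2.

**Setting C.** Delete any unit from each line with a surplus, in turn. This does not increase $G$. If defects remain, make the replacement in Step 3, whose bound on the increase in $G$ did not use $N\ge mn$. The total increase in $\chi^2$ is at most $6+n/r_{\min}+m/c_{\min}\le\rho$. $\square$

### 5.3 Proof of Theorem 7

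Put $u=t+\rho$. If $\Pr_0(\chi^2\le u)\ge1/2$, then $U(t)\le Z(0)\le2V(u)$ and we are done. Otherwise, by continuity, there is a $\beta>0$ with $\Pr_\beta(\chi^2\le u)=1/2$. Lemma 8 and Markov's inequality give

$$\beta(u-t_0)\le4H.\tag{11}$$

If $\Pr_\beta(u-1/\beta<\chi^2\le u)\ge1/4$, then $Z(\beta)/4\le V(u)\exp(1-\beta u)$, and again we are done. So assume that $\Pr_\beta(\chi^2\le u-1/\beta)\ge1/4$.

Let $T=t_0+20H/\beta$. Then $T\ge u$ by (11), and $\Pr_\beta(\chi^2>T)\le1/10$. Let $I_{ij}$ be the smallest integer interval containing $X_{ij}$ for all tables $X$ with $\chi^2(X)\le T$. We apply Theorem 4 with these intervals, an arc from each row to each column, $b=(r,-c)$, and

$$w(X)=\exp(-\beta S_\alpha(X)),\qquad g(X)=\min\bigl\{1,\ \max\{0,\ \beta(u-S_\alpha(X))\}\bigr\}.$$

Thus $\Omega$ and $\Omega_1$ are the tables and the near-tables in the box.

The tables in $\Omega$ with $g=1$ have weight at least $Z(\beta)/4$. Those with $g=0$ have weight at least $(1/2-1/10)Z(\beta)$. Therefore

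$$\min_\gamma\sum_{X\in\Omega}w(X)|g(X)-\gamma|\ge Z(\beta)/4.\tag{12}$$

The map in Lemma 9 is at most $(2d+1)^\nu$-to-one. Hence

$$\begin{aligned}w(\Omega_1)&\le(2d+1)^\nu\exp(\beta\rho)Z(\beta),\\ |\{X\in\Omega_1:S_\alpha(X)\le u\}|&\le(2d+1)^\nu V(u+\rho).\end{aligned}\tag{13}$$

We claim that, throughout the box,

$$\ell_{ij}\,|g(X+\mathbf 1_{ij})-g(X)|=O(d^2).\tag{14}$$

In Setting A, (1) and convexity give $0\le\beta\phi_{ij}\le20H$ on $I_{ij}$, and Lemma 3 applies.

In Settings B and C we have $u-t_0\ge1$, so $\beta\le4H$ by (11), and $\beta T=O(d^2)$ by (2). If $\alpha_i=\alpha_j=0$, apply Lemma 3 to $\beta f_{ij}$, which lies in $[0,\beta T]$ on $I_{ij}$. Otherwise the cell is in a light line. Then $\ell_{ij}\le d$, and (14) follows from $0\le g\le1$.

Suppose that $g$ differs on two near-tables that are one unit apart. One of them has $S_\alpha<u$. The other has $S_\alpha>u-1/\beta$, so the smaller of their weights is at most $\exp(1-\beta u)$. Each near-table lies in at most $2d$ such pairs. By (13) and (14),

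$$\mathcal E(g)\le O(d^5)(2d+1)^\nu\exp(-\beta u)V(u+\rho).$$

Substituting this, (12) and (13) into Theorem 4 gives

$$Z(\beta)^2\le O(d^8)(2d+1)^{2\nu}\exp(\beta\rho-\beta u)\,Z(\beta)\,V(u+\rho).$$

Since $u=t+\rho$, this says that $\exp(\beta t)Z(\beta)\le P\cdot V(t+2\rho)$, as required. $\square$

## 6 The approximation algorithms

### 6.1 Setting up the importance sampler

The next lemma holds for all margins. As usual, its failure probabilities can be reduced by repetition.

**Lemma 10** *Let $t>t_0$ be rational.*

*(i) In randomized polynomial time we can compute $\widehat U$ with $U(t)\le\widehat U\le C_0U(t)$, where $C_0$ is an absolute constant.*

*(ii) Given $\Gamma\ge U(t)/V(t)$, we can estimate $V(t)$ within a factor $1\pm\epsilon$ in time polynomial in the input length, $\epsilon^{-1}$ and $\Gamma$.*

**Proof:** Put $\Delta=t-t_0$. The derivative of $\beta t+\log Z(\beta)$ is $t-\mathbb E_\beta\chi^2$, which lies in $[\Delta-2H/\beta,\ \Delta]$ by Lemma 8. So the infimum defining $U(t)$ is attained at some

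$$\beta\le2H/\Delta.\tag{15}$$

Moreover, one of the values $\beta=1/\Delta,\ 2/\Delta,\dots,2H/\Delta$ comes within a factor $\exp(1)$ of the infimum.

Fix one of these values. Let $I_{ij}$ be the interval of integers $k\in[0,N]$ with $\beta\phi_{ij}(k)\le20H$. By (1), the resulting box contains every table with $\chi^2\le t$. By Lemma 8, it carries at least $9/10$ of $Z(\beta)$.

We approximate $\exp(-\beta\phi_{ij})$ on $I_{ij}$ by a product of linear factors. Suppose that $I_{ij}=\{k_0,\dots,k_0+\ell\}$ with $\ell\ge1$. (If $\ell=0$, use the empty product.) By Lemma 3,

$$\beta\phi_{ij}(k_0+y)=\text{const}+\mu y+\lambda y^2,\qquad |\mu|\ell+\lambda\ell^2=O(H).$$

For an integer $K\ge2$, put $L=K\ell$ and

$$\widetilde w_{ij}(k_0+y)=\bigl((L-y)(L+y)\bigr)^{\lfloor\lambda L^2\rfloor}\,\bigl(L-\operatorname{sgn}(\mu)\,y\bigr)^{\lfloor|\mu|L\rfloor}.$$

Since $|\log(1+z)-z|\le z^2$ for $|z|\le1/2$, we have $\log\widetilde w_{ij}=\text{const}-\beta\phi_{ij}+O(H/K)$. Take $K$ to be a large constant times $dH$. Then, on the tables in the box,

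$$W(X)=\prod_{i,j}\frac{\widetilde w_{ij}(X_{ij})}{\widetilde w_{ij}(X^*_{ij})}$$

is within a factor 2 of $\exp(-\beta(\chi^2(X)-t_0))$.

Each $\widetilde w_{ij}(k)$ has $O(HK^2)$ factors. Each factor has the form $k-A$ or $B-k$, for an integer $A$ or $B$, and is positive on $I_{ij}$. Now $k-A$ counts the ways of writing $k=x+x'$ with $x\ge A+1$ and $x'\ge0$. Similarly, $B-k$ counts the ways with $x\le B-1$ and $x'\le0$. So each factor is realised by two parallel arcs, and $k\in I_{ij}$ supplies their missing bounds.

Join row $i$ to column $j$ by one arc with range $I_{ij}$, followed in series by these pairs of arcs. In the resulting network, each table $X$ in the box corresponds to exactly $\prod\widetilde w_{ij}(X_{ij})$ flows. By Corollary 2, we can estimate $\widetilde Z=\sum_XW(X)$ and sample almost exactly from $W/\widetilde Z$.

The quantity $\exp(\beta\Delta)\widetilde Z$ is within a constant factor of $\exp(\beta t)Z(\beta)$. Minimizing its estimate over the $2H$ values of $\beta$ proves (i).

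For (ii), use the minimizing $\beta$, draw $X$ from $W/\widetilde Z$, and put $Y=[\chi^2(X)\le t]/W(X)$. Then

$$0\le Y\le2\exp(\beta\Delta),\qquad \mathbb EY=V(t)/\widetilde Z=\Omega\bigl(\exp(\beta\Delta)/\Gamma\bigr).$$

So $O(\Gamma\epsilon^{-2})$ samples estimate $\mathbb EY$ with relative error $\epsilon/3$. It suffices that each sample has variation error at most a small constant times $\epsilon/\Gamma$. Finally, multiply by an equally accurate estimate of $\widetilde Z$. $\square$

### 6.2 The main result

If $t<t_0$, then $V(t)=0$. Theorem 1 estimates $|\Sigma_{r,c}|$, so an estimate of $V(t)$ gives one of the significance level.

**Theorem 11** *There is a randomized algorithm which, given $r$, $c$, a rational $t\ge t_0$ and $\epsilon\in(0,1)$, estimates $V(t)/|\Sigma_{r,c}|$ within a factor $1\pm\epsilon$ with probability at least $3/4$. With $\Delta=t-t_0$, its running time is polynomial in the binary input length, $\epsilon^{-1}$, and the smallest applicable one of*

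- *(a) $(mn)^{\min\{m,n\}}$;*
- *(b) $\exp(mn/\Delta)$, if $N\ge mn$ and $\Delta>0$;*
- *(c) $(mn)^{N(n/r_{\min}+m/c_{\min})/\Delta}$, if $N<mn$ and $\Delta>0$.*

*In particular, it is an fpras in each of the three cases listed in Section 1.*

**Proof:** By Lemma 10, it suffices to bound $U(t)/V(t)$.

On tables, $\chi^2=\sum NX_{ij}^2/(r_ic_j)-N$ is a multiple of $1/(\prod r_i\prod c_j)$. If $t=t_0$, we may therefore add half of this amount to $t$ without changing $V(t)$. Setting A of Theorem 7 then gives $U(t)/V(t)\le d^{O(\min\{m,n\})}$, which proves (a).

In Settings B and C, the factor $P$ is $O(d^{22})$. We show that

$$U(t)/V(t)\le P\exp(16\rho H/\Delta).\tag{16}$$

First suppose that $\Delta\ge4\rho$. Let $\beta$ attain $U(t-2\rho)$. By (15), $\beta\le4H/\Delta$. Theorem 7 gives

$$U(t)\le\exp(2\rho\beta)\,U(t-2\rho)\le\exp(8\rho H/\Delta)\,P\,V(t).$$

Now suppose that $\Delta<4\rho$, and take $\beta=4H/\Delta$. Lemma 8 gives $\Pr_\beta(\chi^2\le t)\ge1/2$, so $Z(\beta)\le2V(t)\exp(-\beta t_0)$. Hence $U(t)\le2\exp(4H)V(t)$, and (16) holds again.

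Parts (b) and (c) follow from (16), using $H\le2d$ and $H\le N\lceil\log_2d\rceil$ respectively. $\square$

If the threshold may move slightly, no lower bound on $\Delta$ is needed.

**Theorem 12** *Let $\rho$ be as in Setting B or C, whichever applies. For every rational $t$, a randomized algorithm running in time polynomial in the input length and $\epsilon^{-1}$ outputs, with probability at least $3/4$, a number between $(1-\epsilon)V(t)$ and $(1+\epsilon)V(t+5\rho)$.*

**Proof:** If $t<t_0$, output 0. Otherwise use Lemma 10(i) to obtain estimates $\widehat U_1$ of $U(t+\rho)$ and $\widehat U_3$ of $U(t+3\rho)$.

If $\widehat U_3\ge C_0P\widehat U_1$, output $\widehat U_1$. This is correct because Theorem 7 gives

$$V(t)\le\widehat U_1\le U(t+3\rho)/P\le V(t+5\rho).$$

Otherwise $U(t+3\rho)\le C_0^2P\,U(t+\rho)\le C_0^2P^2V(t+3\rho)$. In this case, output an estimate of $V(t+3\rho)$ from Lemma 10(ii). $\square$

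## 7 Thresholds close to the minimum

Finally, we show what removing the lower bound on $\Delta$ from case (b) would entail.

**Theorem 13** *Given a bipartite graph with $n\ge2$ vertices on each side, non-negative integer edge costs $a_{ij}$ and an integer budget $B\ge0$, all in binary, we can compute in polynomial time margins $r,c$ for an $n\times n$ table, with $N\ge n^2$, and a rational $t$, such that $V(t)$ is the number of perfect matchings of cost at most $B$.*

**Proof:** Assume $B\le A=\sum a_{ij}$, and let $\theta=1/(4A+4)$. Put $p_{ij}=1/2-\theta a_{ij}$ on edges and $p_{ij}=0$ elsewhere. Let $\mathcal Y$ be the set of integer matrices, with entries of either sign, whose line sums are all 1. For $Y\in\mathcal Y$, in the Euclidean norm,

$$\|Y-p\|^2-\|p\|^2=\sum_{\text{edges}}(Y_{ij}^2-Y_{ij}+2\theta a_{ij}Y_{ij})+\sum_{\text{non-edges}}Y_{ij}^2 .$$

If $Y$ is a perfect matching, this equals $2\theta$ times its cost. Otherwise it is at least 1, since every term is non-negative and some term is at least 1.

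Let $q$ be the orthogonal projection of $p$ onto the real matrices with line sums 1. Put $u=\theta(2B+1)+\|p\|^2-\|p-q\|^2$, and note that $u\le n^2$. By Pythagoras, the matchings of cost at most $B$ have $\|Y-q\|^2\le u-\theta$. All other $Y\in\mathcal Y$ have $\|Y-q\|^2\ge u+\theta$.

We now choose margins for which $E$ is close to $q$ modulo 1. For $i,j<n$, let $z_{ij}$ be the fractional part of $q_{ij}-1/n$. Let $M$ be a common multiple of their denominators, larger than a suitable constant times $n^5/\theta$, and let $R=nM^n+1$. For $i,j<n$, put $y_j=nM^j$, and let $x_i$ be a multiple of $n$ nearest to $R\sum_{l<n}z_{il}M^{-l}$. Choose $x_n$ and $y_n$ so that $\sum x_i=\sum y_j=0$.

Take $r_i=R+x_i$ and $c_j=R+y_j$. Then $N=nR$ and

$$E_{ij}=\frac Rn+\frac{x_i+y_j}n+\frac{x_iy_j}{nR}=\frac Rn\bigl(1+O(n/M)\bigr).$$

For $i,j<n$, we have modulo 1

$$E_{ij}\equiv\frac1n+\sum_{l<n}z_{il}M^{j-l}+O(1/M)\equiv q_{ij}+O(1/M).$$

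The matrix $E-q$ has integer line sums, so its remaining entries are within $O(n^2/M)$ of integers. Let $K$ be the integer matrix nearest to $E-q$. It is non-negative, and its line sums are $r_i-1$ and $c_j-1$.

Thus $X\mapsto Y=X-K$ maps $\Sigma_{r,c}$ injectively into $\mathcal Y$, and its image contains all perfect matchings. Moreover,

$$\sqrt{(R/n)\chi^2(X)}=\bigl(1+O(n/M)\bigr)\bigl(\|Y-q\|+O(n^3/M)\bigr).$$

By the choice of $M$, these errors cannot close the gap of $\theta$ on either side of $u$. So $t=nu/R$ has the required property. $\square$

Consider a bipartite graph with red and blue edges, and let $N_k$ be the number of perfect matchings with exactly $k$ red edges. Replace each red edge by a path of $2L-1$ edges in which the odd-numbered edges are doubled. (Parallel edges can then be removed by subdividing twice.) Assign costs so that using this gadget costs 1.

The number of matchings of cost at most $k$ becomes $\sum_{j\le k}N_j2^{Lj}$. After division by $2^{Lk}$, this differs from $N_k$ by at most $n!\,2^{-L}$. So an unrestricted fpras for the volume test would give an fpras for $N_k$. Whether $N_k>0$ can be decided by the algebraic method of [14], but we know of no fpras for $N_k$, and Theorem 13 does not rule one out.
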